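# The Computational Price of Distributionally Robust Regularization for Sparse Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse models are attractive because they are easy to read and can be learned from little data. Distributionally robust optimization (DRO) turns the second advantage into a guarantee, using a radius of order $k\log p/N$ when $k$ of $p$ candidate terms are selected from $N$ observations. We show that no polynomial-time method gives a comparable guarantee, even with $(k\log p)^c$ observations for an arbitrary constant $c$. The result assumes that a labeling planted in a random Label Cover instance cannot be detected efficiently, in a regime where we prove that low-degree tests fail. It holds for a program whose nominal version is solved by sorting. It also holds for sparse convex ensembles of rules, where no efficient learner of any form beats random guessing. Under the same assumption, halfspaces cannot be learned attribute-efficiently, and sparse linear regression with Gaussian covariates has a superpolynomial gap between its statistical and computational sample sizes. Earlier evidence for the latter gap, against unrestricted learners, was quadratic.

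## 1 Introduction

A model that a physician or a loan officer must check by hand has to be small. The most direct way to obtain one is to impose its size as a constraint in an integer program (Dash et al., 2018). Following Dash et al. (2023), we consider training problems of the form

$$
L^*:=\min_{(v,w)\in\mathcal F}L(v,w),\qquad L(v,w)=\mathbb E_{\xi\sim P^\dagger}\,l(v,w,\xi). \tag{1}
$$

The variables $v$ are continuous. The integer variables $w$ range over a finite set $\mathcal W$ that encodes the sparsity requirement. Three instances will concern us.

**Example 1.** *Sparse Selection.* Let $\mathcal W$ be the set of vectors in $\{0,1\}^p$ with exactly $k$ ones, and let $l(w,\xi)=\xi^\top w$. The cost vector $\xi$ is Gaussian, with unknown mean and covariance. For any weighting of the observations, the nominal problem is solved by sorting the average costs. $\Box$

**Example 2.** *Sparse Ensembles of Rulesets.* Let $\xi=(x,y)\in\{0,1\}^\ell\times\{\pm1\}$. A rule is a conjunction of conditions on single features, and its complexity is one more than its number of conditions. A ruleset is a disjunction of rules. An ensemble $F=\sum_j v_jh_j$ is a convex combination of rulesets, and it predicts $+1$ when $F(x)\ge 1/2$. The total complexity of its rules may not exceed $\mathfrak C$. For a margin $\Delta>0$, the loss is $\max\{0,\Delta-y(F(x)-1/2)\}$. This is the model trained by Dash et al. (2023). $\Box$

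**Example 3.** *Sparse Linear Regression.* Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $y=x^\top v^\circ+\mathcal N(0,1)$, where $v^\circ$ has $k$ nonzero entries. The loss is the squared error, and $w$ selects the support of $v$. $\Box$

The law $P^\dagger$ is known only through independent observations $\xi_1,\dots,\xi_N$. The robust counterpart of (1) is

$$
R(v,w):=\max\Big\{\sum_nP_n\,l(v,w,\xi_n)\;:\;P\ge0,\ \sum_nP_n=1,\ -\frac1N\sum_n\log(NP_n)\le\rho\Big\},\qquad R^*:=\min_{\mathcal F}R. \tag{2}
$$

For convex programs, (2) is a tractable form of variance regularization, and its value is a confidence bound for $L^*$ (Duchi and Namkoong, 2019; Lam, 2019). Dash et al. (2023) extend the confidence bound to mixed-integer programs. They show that $L^*\le R^*$ with asymptotic probability at least $1-\alpha$, for a radius at which $N\rho$ is of the order of $\log(|\mathcal W|/\alpha)$ plus the number of active continuous variables. The radius thus depends on the sparsity, and only logarithmically on the number of candidates. They approach (2) with a heuristic, which leaves open whether this guarantee can be had at a reasonable computational cost.

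The NP-hardness of robust discrete optimization (Kouvelis and Yu, 1997) does not answer this question. A user needs the statistical guarantee and has no obligation to solve (2). A relaxation, a cross-validated heuristic or a dense model might deliver it with moderately more data.

For Examples 2 and 3, the question contains two long-standing problems. Example 2 includes sparse halfspaces, whose efficient learnability from $\mathrm{poly}(\mathfrak C,\log\ell)$ examples is a central question of attribute-efficient learning (Littlestone, 1988; Blum, 1990; Klivans and Servedio, 2006; Feldman, 2014). Cryptographic separations are known for specially constructed concept classes (Decatur et al., 1999; Servedio, 2000).

In Example 3, best subset selection needs $O(k\log p)$ observations for every $\Sigma$. Hardness is known for estimators with sparse output (Zhang et al., 2014; Foster et al., 2015; Gupte et al., 2024) and for the preconditioned Lasso (Kelner et al., 2021). Against unrestricted efficient learners, the strongest evidence we know of stops at about $k^2$ observations. It rests on the conjectured hardness of sparse principal component analysis with a negative spike (Buhai et al., 2024; Kelner et al., 2024).

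### 1.1 Our Contributions.

Under a hardness assumption for planted Label Cover, we rule out every polynomial in the sparsity for all three examples.

Theorem 1 in Section 2 treats Example 1, where the nominal problem is trivial. The robust program finds a solution of negative expected cost and certifies it. With $k^c$ observations, no efficient method certifies that such a solution exists, and none finds one with probability appreciably above $1/2$.

Theorem 2 in Section 3 treats Example 2. The robust program has vanishing error once $N$ slightly exceeds $\mathfrak C\log\ell$, whereas every efficient learner has error $1/2-o(1)$ at $N=\mathfrak C^c$. Theorem 3 gives the corresponding statement for Example 3. In both theorems the learner may output an arbitrary circuit.

All three follow from one reduction, given in Section 4. It writes a random dense vector of dimension $k^c$ as a combination of only $k$ columns of a matrix, in such a way that the matrix tells an efficient observer nothing about the vector. Statistical lower bounds for dense models then become computational lower bounds for sparse ones.

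Some assumption is unavoidable, since the three programs are tractable if $\mathrm P=\mathrm{NP}$. Ours concerns polynomial time only, and Proposition 1 verifies it against low-degree tests. We do not derive it from planted clique or from a worst-case conjecture.

**Notation.** We write $[n]=\{1,\dots,n\}$. Limits are taken as $k\to\infty$, and implied constants may depend on $c$ and $\alpha$. An algorithm is *efficient* if it runs in randomized polynomial time. Two sequences of random objects are *indistinguishable* if every family of polynomial-size randomized circuits accepts them with probabilities that differ by $o(1)$. Real data are supplied to any polynomial number of binary digits. The rounded Gaussian data below can be simulated efficiently within total variation $o(1)$, and we absorb this error without further comment.

## 2 Distributionally Robust Regularization in Polynomial Time

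The main result of this section is Theorem 1. We first state the hardness assumption and the evidence for it. We then state the reduction as Proposition 2, and record in Lemma 1 what the robust program achieves at a finite sample size. The theorem follows by applying the reduction to a Gaussian location model.

A *Label Cover instance* with parameters $(k,d,Q,K)$ has $k$ left and $k$ right vertices. Each right vertex has $d$ edges, whose left endpoints are independent and uniform. Each edge $e$ carries a table $\pi_e:[K]\to[Q]$.

- In a *null* instance, all table entries are independent and uniform.
- In a *planted* instance, we draw a null instance and uniform labelings $s\in[K]^k$ and $r\in[Q]^k$. We then overwrite $\pi_e(s_i):=r_j$ for every edge $e$ joining left vertex $i$ to right vertex $j$.

An observer sees only the graph and the tables.

**Assumption 1.** There is an integer $g\ge8$ with the following property. For every integer $a\ge1$ there is an integer $A\ge1$ such that null and planted instances with $d=\lfloor k^{1/g}\rfloor$, $Q=k^a$ and $K=k^A$ are indistinguishable.

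The requirement becomes weaker as $g$ or $A$ grows, because one can delete edges and insert random labels. Chlamtáč et al. (2017) study random planted Label Cover and identify a log-density threshold for detection by small subgraphs. Assumption 1 is our formulation for sparse graphs with large left alphabets, where such tests fail. In fact a much larger family of tests fails. Say that a function of the tables has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ table entries.

**Proposition 1.** *Take the parameters of Assumption 1 with any $g\ge8$ and $A\ge4a+4$. With probability $1-o(1)$ over the graph, every function $f$ of degree at most $d$ satisfies*

$$
|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\mathrm{Var}_{\rm null}f}.
$$

The proof is in Appendix A. Bounds of this type are the customary evidence for a planted hardness assumption (Kunisky et al., 2019), although they do not prove it.

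**Proposition 2.** *Suppose Assumption 1 holds, and fix an integer $c\ge1$. For infinitely many $k$ there are integers $p,D\le k^{O(1)}$ and $1\le Z\le2^{k/2}$, with $D\ge k^c$ odd, and random objects $u,w^\circ,T,T^0$ with the following properties.*

*(a) The vector $u$ is uniform on $\{\pm1\}^D$, and $w^\circ\in\{0,1\}^p$ has exactly $k$ ones. The matrices $T,T^0\in\mathbb Z^{D\times p}$ have entries of absolute value at most $2^{k/2}$.*

*(b) With probability $1-o(1)$, we have $Tw^\circ=Zu$.*

*(c) The matrix $T^0$ is independent of $u$, and $(u,T)$ is indistinguishable from $(u,T^0)$.*

The proof occupies Section 4.

**Lemma 1.** *In Example 1, let $N\ge2$ and $0<\rho\le1/2$. Fix $w$ and write $\xi_n^\top w=L(w)+\sigma\zeta_n$, where $\sigma\ge0$ and the $\zeta_n$ are independent standard normal variables with average $\bar\zeta$. Then*

$$
\mathbb P\big(R(w)<L(w)\big)\le e^{-N\rho/27}
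\qquad\text{and}\qquad
R(w)\le L(w)+\sigma\Big(\bar\zeta+\sqrt{2\rho}\,\max_n|\zeta_n|\Big).
$$

**Proof of Lemma 1.** Form $\lfloor N/2\rfloor$ disjoint pairs of observations. Consider the weight vectors $P$ that give $(1+\sqrt\rho)/N$ to one member of each pair, $(1-\sqrt\rho)/N$ to the other, and $1/N$ to any unpaired observation. Their divergence in (2) is at most $-\frac12\log(1-\rho)\le\rho$. Hence $R(w)\ge L(w)+\sigma G(\zeta)$, where $G(\zeta)$ is the maximum of $P^\top\zeta$ over these vectors.

Each of them has $\|P\|_2^2\le3/(2N)$, so $G$ is $\sqrt{3/(2N)}$-Lipschitz. Moreover,

$$
\mathbb EG=\frac{\sqrt\rho}{N}\Big\lfloor\frac N2\Big\rfloor\,\mathbb E|\zeta_1-\zeta_2|\ge\frac{\sqrt\rho}3 .
$$

Gaussian concentration gives $\mathbb P(G<0)\le e^{-N\rho/27}$. For the second claim, Pinsker's inequality places every feasible $P$ within $\ell_1$-distance $\sqrt{2\rho}$ of the uniform weights. $\Box$

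Set $\rho_0:=27\log(|\mathcal W|/\alpha)/N$, which is $O(k\log p/N)$. A union bound shows that, for every Gaussian law and every $\rho\in[\rho_0,1/2]$,

$$
\mathbb P\big(L(w)\le R(w)\text{ for all }w\in\mathcal W\big)\ge1-\alpha. \tag{3}
$$

We ask much less of a competing bound. A statistic $U$ is *valid* if $\mathbb P(L^*>U)\le\alpha$ for every Gaussian law with mean zero.

**Theorem 1.** *Suppose Assumption 1 holds. Fix $\alpha\in(0,1)$ and an integer $c\ge2$, and let $N=k^c$. For infinitely many $k$ there are $p\le k^{O(1)}$ and a randomly chosen Gaussian law $P^\dagger$ in Example 1 such that the following hold.*

*(i) If $\rho_0\le\rho=o(1/\log N)$, then with probability at least $1-\alpha-o(1)$ every minimizer $\hat w$ of (2) satisfies $L^*\le L(\hat w)\le R^*\le-1/2$.*

*(ii) Every valid, efficiently computable statistic $U$ has $\mathbb P(U<0)\le\alpha+o(1)$.*

*(iii) Every efficiently computable choice $\tilde w\in\mathcal W$ has $\mathbb P(L(\tilde w)<0)\le1/2+o(1)$.*

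The probabilities include the choice of $P^\dagger$, so each algorithm fails on some fixed law. Part (i) permits $\rho=k^{c-2}\rho_0$. Efficient methods therefore cannot match the robust program even after its radius is inflated by an arbitrary power of the sparsity.

**Proof of Theorem 1.** Apply Proposition 2 with $D\ge k^{2c+2}$. Given $(u,T)$, let $P^\dagger$ be the law of

$$
\xi=\frac{T^\top z}{Z\sqrt D},\qquad z\sim\mathcal N\big(-u/\sqrt D,\;I_D\big).
$$

Then $L(w)=-u^\top Tw/(ZD)$.

*Part (i).* When $Tw^\circ=Zu$, the cost $\xi^\top w^\circ=u^\top z/\sqrt D$ has law $\mathcal N(-1,1)$. Since $\rho\log N\to0$, Lemma 1 gives $R^*\le R(w^\circ)\le-1/2$ with probability $1-o(1)$. The other inequalities follow from (3).

For the remaining parts, a circuit given $(u,T)$ can simulate the data, run the algorithm, and check whether $U<0$ or whether $u^\top T\tilde w>0$. By Proposition 2(c), replacing $T$ with $T^0$ changes either probability by $o(1)$. We make this replacement and condition on $T^0$, which leaves $u$ uniform.

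*Part (ii).* Compare the law of $(z_1,\dots,z_N)$, averaged over $u$, with the law of $N$ standard normal vectors. If $u'$ is an independent copy of $u$, their $\chi^2$-divergence is

$$
\mathbb E\,e^{Nu^\top u'/D}-1=\cosh(N/D)^D-1\le e^{N^2/(2D)}-1=o(1).
$$

Their total variation distance is therefore $o(1)$. Under the second law the costs have mean zero, so $L^*=0$ and validity gives $\mathbb P(U<0)\le\alpha$.

*Part (iii).* Let $\bar z$ be the sample mean. The residuals $z_n-\bar z$ are independent of $(u,\bar z)$. The variables $\gamma_i=-u_i\bar z_i$ are independent $\mathcal N(D^{-1/2},1/N)$ variables, and they are independent of $u$. With probability $1-o(1)$, all of them have absolute value at most one.

Condition on such values of the $|\gamma_i|$, on the residuals and on the algorithm's random bits. Then $\tilde w$ is a function of the signs $b_i=-\operatorname{sign}(\bar z_i)$. The pairs $(b_i,u_i)$ are independent and have uniform marginals. Their correlations are

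$$
\tanh\big(N|\gamma_i|/\sqrt D\big)\le m:=N/\sqrt D .
$$

The two-function hypercontractive inequality (O'Donnell, 2014, Chapters 9–10) states that $m$-correlated uniform sign vectors satisfy

$$
\mathbb E f_1(b)f_2(u)\le\|f_1\|_{1+\epsilon_1}\|f_2\|_{1+\epsilon_2}
\qquad\text{whenever }\epsilon_1,\epsilon_2>0,\ \ \epsilon_1\epsilon_2=m^2 .
$$

It also covers smaller correlations, since averaging $f_2$ over additional noise does not increase its norm.

Put $\kappa=\log|\mathcal W|$, $\epsilon_1=m/\sqrt\kappa$ and $\epsilon_2=m\sqrt\kappa$. For each $w$, the set $\{u:u^\top T^0w>0\}$ has probability at most $1/2$ by symmetry. Applying the inequality to indicators, summing over $w$ and using concavity, we obtain

$$
\mathbb P(u^\top T^0\tilde w>0)\le2^{-1/(1+\epsilon_2)}\sum_w\mathbb P(\tilde w=w)^{1/(1+\epsilon_1)}\le2^{-1/(1+\epsilon_2)}|\mathcal W|^{\epsilon_1}=2^{-1/(1+\epsilon_2)}e^{\epsilon_2}.
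$$

Finally, $\epsilon_2\le\sqrt{k\log p}/k\to0$. $\Box$

## 3 Sparse Ensemble Classification and Regression

We turn to prediction, where the learner is free to abandon the sparse model class. We use two dense models indexed by $u\in\{\pm1\}^D$, with $D$ odd.

- In the *classification model*, $z$ is uniform on $\{\pm1\}^D$ and $y=\psi_u(z):=\operatorname{sign}(u^\top z)$.
- In the *regression model*, $z\sim\mathcal N(0,I_D)$ and $y=\psi_u(z)+\mathcal N(0,1)$, where $\psi_u(z):=u^\top z/\sqrt D$.

Write $\langle f,f'\rangle=\mathbb E_zf(z)f'(z)$. In both models $\langle\psi_u,\psi_u\rangle=1$.

**Lemma 2.** *Let $(u,T)$ be as in Proposition 2. In either model, suppose an efficient learner receives $T$ and $N=o(D)$ examples $(z_n,y_n)$, and outputs a circuit $f$ with values in $[-1,1]$. Then $\langle f,\psi_u\rangle\to0$ in probability.*

**Proof of Lemma 2.** First give the learner $T^0$ in place of $T$. Let $S$ consist of its input and its random bits. Everything in $S$ except the labels is jointly independent of $u$. Each label carries at most $\log2$ nats, being either one bit or the output of a Gaussian channel with unit signal-to-noise ratio. Hence the mutual information satisfies $I(u;S)\le N\log2$.

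Draw $u'$ from the conditional law of $u$ given $S$, conditionally independently of $u$. Then $u'$ is uniform and $I(u;u')\le N\log2$. Fix $\eta>0$. For independent uniform vectors, the event $|u^\top u'|>\eta D$ has probability at most $2e^{-\eta^2D/2}$. Applying the data processing inequality to its indicator gives

$$
\mathbb P(|u^\top u'|>\eta D)\le\frac{(N+1)\log2}{\eta^2D/2-\log2}=o(1).
$$

Thus $u^\top u'/D\to0$ in probability.

In the regression model, $\langle\psi_u,\psi_{u'}\rangle=u^\top u'/D$. In the classification model, split $u^\top z=X_1+X_2$ according to whether $u$ and $u'$ agree, so that $u'^\top z=X_1-X_2$. Then $\langle\psi_u,\psi_{u'}\rangle=\mathbb E_z\operatorname{sign}(|X_1|-|X_2|)$. By the central limit theorem, this tends to zero when both sums have $(1/2+o(1))D$ terms. In either model, bounded convergence yields $\mathbb E|\langle\psi_u,\psi_{u'}\rangle|\to0$.

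Let $\chi$ be the sign of $\langle f,\psi_u\rangle$. Since $f$ is determined by $S$ and has norm at most one,

$$
\big(\mathbb E|\langle f,\psi_u\rangle|\big)^2=\big(\mathbb E\langle f,\mathbb E[\chi\psi_u\mid S]\rangle\big)^2\le\mathbb E\,\big\|\mathbb E[\chi\psi_u\mid S]\big\|^2\le\mathbb E|\langle\psi_u,\psi_{u'}\rangle|\to0.
$$

This proves the claim with $T^0$.

Now fix $\epsilon>0$. A circuit given $u$ and a matrix can run the learner, estimate $\langle f,\psi_u\rangle$ from $k$ fresh points, and accept if the estimate exceeds $\epsilon/2$ in absolute value. The estimate has variance at most $1/k$. The circuit therefore accepts $(u,T^0)$ with probability $o(1)$, and by Proposition 2(c) the same is true of $(u,T)$. It follows that $\mathbb P(|\langle f,\psi_u\rangle|>\epsilon)\to0$ with $T$ as well. $\Box$

**Theorem 2.** *Suppose Assumption 1 holds, and fix an integer $c\ge1$. For infinitely many $\mathfrak C$ there are $\ell\le\mathfrak C^{O(1)}$, a margin $\Delta\ge2^{-\mathfrak C}$ and a randomly chosen law $P^\dagger$ in Example 2 such that the following hold.*

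*(a) With probability $1-o(1)$, some ensemble of complexity $\mathfrak C$, whose members each test one feature, has zero loss under $P^\dagger$. For any such law and any $N$ and $\rho\ge0$, with probability at least $1-\alpha$ every minimizer of (2) has misclassification probability*

$$
O\Big(\frac{\mathfrak C\log(\ell N)+\log(1/\alpha)}N\Big).
$$

*(b) For every efficient learner that uses $N\le\mathfrak C^c$ examples, the misclassification probability of its output tends to $1/2$ in probability.*

**Proof of Theorem 2.** Apply Proposition 2 with $D\ge k^{3c+1}$, and draw $(z,y)$ from the classification model. For large $k$, the integers

$$
X_j=k\,(T^\top z)_j+2^{k-1},\qquad j\in[p],
$$

lie in $[0,2^k)$. Let the $\ell=pk$ features be their binary digits $x^{j,i}$, for $0\le i<k$. Consider

$$
F(x)=\sum_{j:\,w^\circ_j=1}\ \sum_{i=0}^{k-1}\frac{2^i}{k(2^k-1)}\,x^{j,i}.
$$

This is a convex ensemble of $k^2$ rules with one condition each, so its complexity is $\mathfrak C:=2k^2$. When $Tw^\circ=Zu$,

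$$
F(x)=\frac12+\frac{Z\,u^\top z+1/2}{2^k-1}.
$$

Since $u^\top z$ is an odd integer, $F$ has zero loss at the margin $\Delta=2^{-k-1}$.

In this case $R^*=0$. The uniform weights are feasible in (2), so every minimizer classifies all training points correctly. Blumer et al. (1989) show that, in a class with growth function $\Pi$, some consistent classifier has error above $\epsilon$ with probability at most $2\Pi(2N)2^{-\epsilon N/2}$.

To bound $\Pi$, describe the members of an ensemble by a string of $\mathfrak C$ symbols. Each symbol is one of the $2\ell$ conditions, a mark that ends a rule, a mark that ends both a rule and its ruleset, or a blank. Once the members are fixed, the classifier is a halfspace in at most $\mathfrak C$ dimensions. Hence $\Pi(2N)\le(2\ell+3)^{\mathfrak C}(2N+1)^{\mathfrak C+1}$, which gives (a).

The features are efficiently computable from $(T,z)$, and $\mathfrak C^c=o(D)$. A classifier $f$ with values $\pm1$ has error $(1-\langle f,\psi_u\rangle)/2$, so Lemma 2 gives (b). $\Box$

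The target in Theorem 2 is a halfspace over $\{0,1\}^\ell$ that depends on $\mathfrak C/2$ features, and its labels are noiseless. Under Assumption 1, halfspaces are therefore not attribute-efficiently learnable, although linear programming learns them from $O(\ell)$ examples at any constant accuracy.

The theorem also separates the two kinds of guarantee in Dash et al. (2023). Sample sizes of order $\Delta^{-2}\log\ell$ are attained efficiently for these targets by multiplicative updates (Littlestone, 1988), so a small margin is necessary in any hard instance. Sample sizes polynomial in $\mathfrak C$, $\log\ell$ and $\log(1/\Delta)$ are not attained by any efficient method.

**Theorem 3.** *Suppose Assumption 1 holds, and fix an integer $c\ge1$. For infinitely many $k$ there are $p\le k^{O(1)}$ and a randomly chosen pair $(\Sigma,v^\circ)$ in Example 3, with $\mathbb E(x^\top v^\circ)^2=1$, such that the following holds. If an efficient learner receives $\Sigma$ and $N\le k^c$ examples and outputs a predictor $f$, then for every fixed $\epsilon>0$,*

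$$
\mathbb P\Big(\mathbb E_x\big(f(x)-x^\top v^\circ\big)^2\ge1-\epsilon\Big)\to1 .
$$

The zero predictor has error one, so the learner gains essentially nothing from its data.

**Proof of Theorem 3.** Apply Proposition 2 with $D\ge k^{c+1}$, and condition on the event $Tw^\circ=Zu$. This changes all probabilities by $o(1)$. Draw $(z,y)$ from the regression model, and set $x=T^\top z/(Z\sqrt D)$ and $v^\circ=w^\circ$. Then $x^\top v^\circ=\psi_u(z)$, and $\Sigma=T^\top T/(Z^2D)$ is computable from $T$.

For a constant $J$, let $f_J$ be $f$ clipped to $[-J,J]$. Pointwise, $(f_J-\psi_u)^2\le(f-\psi_u)^2+(|\psi_u|-J)_+^2$. Consequently,

$$
\mathbb E_z(f-\psi_u)^2\ge1-2\langle f_J,\psi_u\rangle-\mathbb E_z(|\psi_u|-J)_+^2 .
$$

Since $\psi_u(z)$ is standard normal, we can fix $J$ so that the last term is below $\epsilon/2$. Lemma 2, applied to $f_J/J$, shows that the inner product tends to zero in probability. $\Box$

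## 4 The Sparse Embedding Algorithm

We now prove Proposition 2. For a string $s$ over a finite alphabet, let $\mathbf e(s)$ be its one-hot encoding, whose entry $(i,\lambda)$ is $\mathbb I\{s_i=\lambda\}$. The number of ones in $\mathbf e(s)$ is the length of $s$.

One round of the algorithm takes a message $\mu$ of length $kB$ and a planted instance whose labeling $s$ has length $k$. It outputs a matrix that maps $\mathbf e(s)$ to a multiple of $\mathbf e(\mu)$ and conceals $\mu$. The input and output of this matrix are encoded in the same way, so rounds can be composed by matrix multiplication. Each round reduces the sparsity by a factor $B$.

The round draws on several ideas from cryptography. Recovering a hidden value from polynomial evaluations along a random line goes back to Shamir (1979) and Beaver and Feigenbaum (1990). Additive shares of a one-hot vector are the distributed point functions of Gilboa and Ishai (2014). Boyle et al. (2019) use the fact that modular shares of a small number are usually shares over the integers. In our construction, the planted labeling supplies the common starting point of each line.

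Fix integers $B\ge2$ and $n\ge1$. Put $\mathcal B=\{0,\dots,B-1\}^n$, $t=n(B-1)$ and $q=k^2$. The input is a message $\mu\in\mathcal B^{kB}$ and an instance with $d\ge B(t+1)$ and $Q=q^n$. We identify $[Q]$ with $\{0,\dots,q-1\}^n$. The polynomials $\phi_{\beta,y}$ used in Step 3 are constructed in Section 4.1.

**Sparse Embedding Algorithm (one round).**

1. At each right vertex, divide the first $B(t+1)$ edges into $B$ teams of $t+1$ edges. Index the teams by $\theta\in[kB]$, and write $e(\theta,0),\dots,e(\theta,t)$ for the edges of team $\theta$.
2. For every team $\theta$, position $0\le y\le t$ and label $\lambda\in[K]$, compute the masked entry
$$
\tau_{\theta,y}(\lambda)=\big(\pi_{e(\theta,y)}(\lambda)+y\,\mu_\theta\big)\bmod q\ \in\{0,\dots,q-1\}^n .
$$
3. Return the integer matrix $M$, with rows $(\theta,\beta)\in[kB]\times\mathcal B$ and columns $(i,\lambda)\in[k]\times[K]$, given by
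$$
M_{(\theta,\beta),(i,\lambda)}=\sum_{y:\ e(\theta,y)\text{ has left endpoint }i}\phi_{\beta,y}\big(\tau_{\theta,y}(\lambda)\big).
$$

The algorithm does not need to know the planted labeling.

### 4.1 Decoding Polynomials for Step 3.

The next lemma recovers the direction of an arithmetic progression from a sum in which each term sees only one of its points.

**Lemma 3.** *Let $Z_n=t!\,((B-1)!)^n$. There are integer polynomials $\phi_{\beta,y}$ in $n$ variables and of degree at most $t$, for $\beta\in\mathcal B$ and $0\le y\le t$, such that*

$$
\sum_{y=0}^t\phi_{\beta,y}(r+y\nu)=Z_n\,\mathbb I\{\nu=\beta\}\qquad\text{for all }r\in\mathbb Z^n,\ \nu\in\mathcal B. \tag{4}
$$

*For fixed $n$, their coefficients have absolute value $2^{O(B\log B)}$ and are computable in time polynomial in $B$.*

**Proof of Lemma 3.** Consider the scaled Lagrange polynomial

$$
\Phi_\beta(x)=((B-1)!)^n\prod_{i=1}^n\ \prod_{\substack{0\le b<B\\ b\ne\beta_i}}\frac{x_i-b}{\beta_i-b}.
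$$

The denominator in coordinate $i$ is $\pm\beta_i!\,(B-1-\beta_i)!$, which divides $(B-1)!$. Thus $\Phi_\beta$ has integer coefficients. It has degree $t$, and it equals $((B-1)!)^n\,\mathbb I\{x=\beta\}$ on $\mathcal B$.

Let $\Phi_{\beta,j}$ be its homogeneous part of degree $j$. The map $y\mapsto\Phi_{\beta,j}(r+y\nu)$ is a polynomial of degree at most $j$, and its coefficient of $y^j$ is $\Phi_{\beta,j}(\nu)$. Its $j$-th finite difference is therefore

$$
\sum_{y=0}^j(-1)^{j-y}\binom jy\Phi_{\beta,j}(r+y\nu)=j!\,\Phi_{\beta,j}(\nu).
$$

Multiplying by $t!/j!$ and summing over $j$ proves (4) for

$$
\phi_{\beta,y}:=\sum_{j=y}^t\frac{t!}{j!}(-1)^{j-y}\binom jy\Phi_{\beta,j}.
$$

The polynomial $\Phi_\beta$ has at most $B^n$ monomials, and the absolute values of its coefficients sum to at most $(2^BB!)^n$. The bounds on size and running time follow. $\Box$

### 4.2 Secrecy and Correctness of the Masking in Step 2.

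**Lemma 4.** *Fix a message $\mu$.*

*(a) On a null instance, the law of $M$ does not depend on $\mu$.*

*(b) On a planted instance with left labeling $s$, we have $M\mathbf e(s)=Z_n\mathbf e(\mu)$ with probability at least $1-ntB/k$.*

*(c) If $n$ is fixed and $k,d,K\le B^{O(1)}$, the round takes time polynomial in $B$, and the entries of $M$ have absolute value $2^{O(B\log B)}$.*

**Proof of Lemma 4.** On a null instance, the masked entries are translates modulo $q$ of independent uniform entries. They are thus independent and uniform, whatever the graph and the message. The matrix $M$ is a function of the graph and the masked entries alone, which proves (a).

On a planted instance, consider the event that every coordinate of every right label $r_j$ is less than $q-tB$. Its complement has probability at most $kn\cdot tB/q=ntB/k$. Suppose it occurs. If team $\theta$ belongs to right vertex $j$ and the edge $e(\theta,y)$ has left endpoint $i$, then

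$$
\tau_{\theta,y}(s_i)=r_j+y\mu_\theta\qquad\text{in }\mathbb Z^n,
$$

because no coordinate wraps around. By (4),

$$
\big(M\mathbf e(s)\big)_{(\theta,\beta)}=\sum_{i=1}^kM_{(\theta,\beta),(i,s_i)}=\sum_{y=0}^t\phi_{\beta,y}(r_j+y\mu_\theta)=Z_n\,\mathbb I\{\mu_\theta=\beta\}.
$$

This proves (b). Part (c) follows from Lemma 3 and $q^t=2^{O(B\log B)}$. $\Box$

### 4.3 Composing the Rounds.

**Proof of Proposition 2.** Let $g$ be the integer in Assumption 1, and let $B$ tend to infinity through odd integers. Put

$$
H=3gc,\qquad k_h=B^{3g+h}\quad(0\le h\le H),\qquad k=k_0,\qquad D=k_H .
$$

Then $D\ge k^c$ is odd, and $k_{h+1}=k_hB$.

We choose the alphabets for $h=H-1,\dots,0$ in turn, starting from $n_{H-1}=1$. Given $n_h$, let $A_h$ be the exponent that Assumption 1 provides for $a=2n_h$. Set

$$
K_h=k_h^{A_h},\qquad n_{h-1}=(3g+h)A_h .
$$

Since $K_h=B^{n_{h-1}}$, we may identify $[K_h]$ with $\{0,\dots,B-1\}^{n_{h-1}}$. The numbers $H$, $n_h$ and $A_h$ do not depend on $B$, so all the sizes involved are polynomial in $B$.

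For $0\le h<H$, draw independent planted instances with parameters $(k_h,\lfloor k_h^{1/g}\rfloor,k_h^{2n_h},K_h)$, and let $s^h$ be their left labelings. Draw $s^H$ uniformly from $\{0,1\}^D$, and put $u_i=2s^H_i-1$. Let $M_h$ be the output of one round on instance $h$, with $n=n_h$ and message $s^{h+1}$. The degree requirement holds for large $B$, because

$$
\lfloor k_h^{1/g}\rfloor\ge B^3\ge B\big(n_h(B-1)+1\big).
$$

Let $E$ be the matrix whose row $i$ has $+1$ in column $(i,1)$, $-1$ in column $(i,0)$, and zeros elsewhere. Thus $E\mathbf e(s^H)=u$. Define

$$
T=EM_{H-1}\cdots M_0,\qquad w^\circ=\mathbf e(s^0),\qquad p=k_0K_0,\qquad Z=\prod_{h=0}^{H-1}Z_{n_h}.
$$

By Lemma 4(c), the entries of $T$ have absolute value $2^{O(B\log B)}$, whichever instances and messages are used. The same bound holds for $Z$, and it is below $2^{k/2}$ for large $B$. By Lemma 4(b), with probability $1-O(B^2/k)$ we have $M_h\mathbf e(s^h)=Z_{n_h}\mathbf e(s^{h+1})$ for every $h$, and hence $Tw^\circ=Zu$. This gives (a) and (b), including the size bound for the matrix $T^0$ defined next.

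For $0\le h\le H$, let $\mathcal Y_h$ be the law of $(u,T)$ when $M_0,\dots,M_{h-1}$ are instead produced from independent null instances and all-zero messages. The law $\mathcal Y_0$ is the one just constructed. Under $\mathcal Y_H$ the matrix is independent of $u$, and we call it $T^0$. Since $H$ is constant, it suffices to show that $\mathcal Y_h$ and $\mathcal Y_{h+1}$ are indistinguishable for each $h<H$.

Suppose we are given an instance $\mathcal I$ with the parameters of level $h$. We can carry out the following steps in time polynomial in $k_h$.

1. Sample $s^H$ and the planted instances of levels $h+1,\dots,H-1$. This provides $u$, the message $s^{h+1}$ and the matrices $M_{h+1},\dots,M_{H-1}$.
2. Compute $M_h$ from $\mathcal I$ and $s^{h+1}$.
3. Compute $M_0,\dots,M_{h-1}$ from fresh null instances and all-zero messages, and output $(u,EM_{H-1}\cdots M_0)$.

If $\mathcal I$ is planted, the output has law $\mathcal Y_h$. Its unknown labeling is not needed, because under $\mathcal Y_h$ that labeling is not the message of any round. If $\mathcal I$ is null, Lemma 4(a) shows that $M_h$ is independent of $u$ and of the other matrices, with the law it has for the all-zero message. The output then has law $\mathcal Y_{h+1}$.

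A polynomial-size circuit that distinguishes $\mathcal Y_h$ from $\mathcal Y_{h+1}$ would therefore contradict Assumption 1. This proves (c). $\Box$

## Appendix A. Theoretical Analysis: Low-Degree Tests for Planted Label Cover

**Proof of Proposition 1.** Fix the graph, identify $[Q]$ with $\mathbb Z_Q$, and let $\omega$ be a primitive $Q$-th root of unity. For each array $\gamma=(\gamma_{e,\lambda})$ with entries in $\mathbb Z_Q$, define

$$
\chi_\gamma=\omega^{\sum_{e,\lambda}\gamma_{e,\lambda}\pi_e(\lambda)} .
$$

These characters form an orthonormal basis under the null law. The functions of degree at most $d$ are spanned by those for which $\gamma$ has at most $d$ nonzero entries. By the Cauchy–Schwarz inequality, it suffices to show that

$$
V:=\sum_{1\le|\operatorname{supp}\gamma|\le d}|\mathbb E_{\rm planted}\chi_\gamma|^2=o(1).
$$

Condition on the labelings $s$ and $r$. The expectation of $\chi_\gamma$ vanishes unless every nonzero $\gamma_{e,\lambda}$ has $\lambda=s_i$, where $i$ is the left endpoint of $e$. Averaging over $r$ then gives zero unless the entries of $\gamma$ at each right vertex sum to zero.

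Call a nonempty edge set $S$ *admissible* if no right vertex meets exactly one of its edges, and let $\Gamma(S)$ be its number of left endpoints. A character with nonzero expectation is specified by an admissible set $S$, one label for each of its left endpoints, and one residue for each of its edges. Its expectation is $K^{-\Gamma(S)}$. Hence

$$
V\le\sum_{S\text{ admissible},\ |S|\le d}Q^{|S|}K^{-\Gamma(S)} .
$$

An admissible set of $j$ edges meets at most $\lfloor j/2\rfloor$ right vertices. The number of such sets is therefore at most

$$
\binom k{\lfloor j/2\rfloor}\binom{\lfloor j/2\rfloor d}{j}\le(2d\sqrt k)^j .
$$

Admissibility does not depend on the left endpoints. Reveal these one at a time for a fixed set of $j\le d$ edges. Each repeats an earlier endpoint with conditional probability at most $d/k$, so

$$
\mathbb P\big(\Gamma(S)<j/4\big)\le2^j(d/k)^{3j/4}.
$$

Since $d\le k^{1/8}$, the probability that this happens for some admissible set of at most $d$ edges is bounded by

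$$
\sum_{j\ge2}\big(4d^{7/4}k^{-1/4}\big)^j\le\sum_{j\ge2}\big(4k^{-1/32}\big)^j=o(1).
$$

For every other graph, the condition $A\ge4a+4$ gives

$$
V\le\sum_{j\ge2}\big(2d\sqrt k\,QK^{-1/4}\big)^j\le\sum_{j\ge2}\big(2k^{-3/8}\big)^j=o(1). \qquad\Box
$$

## References

D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.

A. Blum. Learning Boolean functions in an infinite attribute space. *STOC*, 1990.

A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

E. Boyle, L. Kohl and P. Scholl. Homomorphic secret sharing from lattices without FHE. *EUROCRYPT*, 2019.

R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.

E. Chlamtáč, P. Manurangsi, D. Moshkovitz and A. Vijayaraghavan. Approximation algorithms for Label Cover and the log-density threshold. *SODA*, 2017.

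S. Dash, S. Ghosh, J. Gonçalves and M. S. Squillante. Distributionally robust regularization of sparse integer programming trained learning models. arXiv:2311.01994, 2023.

S. Dash, O. Günlük and D. Wei. Boolean decision rules via column generation. *NeurIPS*, 2018.

S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 1999.

J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 2019.

V. Feldman. Open problem: The statistical query complexity of learning sparse halfspaces. *COLT*, 2014.

D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT*, 2015.

N. Gilboa and Y. Ishai. Distributed point functions and their applications. *EUROCRYPT*, 2014.

A. Gupte, N. Vafa and V. Vaikuntanathan. Sparse linear regression and lattice problems. *TCC*, 2024.

J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

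J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

A. Klivans and R. Servedio. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 2006.

P. Kouvelis and G. Yu. *Robust Discrete Optimization and Its Applications*. Kluwer, 1997.

D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

H. Lam. Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Operations Research*, 2019.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

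R. Servedio. Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences*, 2000.

A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
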